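# PAYING FOR EVERY COLUMN: MINIMAX NASH-VALUE REGRET IN SQUARE AND TALL BANDIT MATRIX GAMES WITH EXACT PAYOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an unknown zero-sum game with informed-bandit feedback, the learner sees the opponent's column and one payoff per round. Recent algorithms attain polylogarithmic Nash-value regret, with constants that depend on the game. We determine what can be guaranteed without such constants when payoffs are exact. For $n\times m$ games with $n\ge m\ge2$ and every horizon $T$, the minimax expected regret is, up to universal factors,
$$\min\Big\{T,\ n\sqrt{m\log\big(1+T/(nm)\big)},\ nm\Big\}.$$
For square games, the lower bound holds even when the equilibrium is unique and fully mixed. The opponent releases columns in phases. Each phase forces a new search and ends before the learner can profit from it. Optimistic exploration attains the $nm$ branch, and a new regularized-leader algorithm attains the middle branch. Noise of variance at most $\sigma^2$ adds a term of order $\sigma\sqrt{nT}$, with the total capped at $T$. We prove this extension for all noise levels at horizons $T\le nm(e^m-1)$.

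## 1 INTRODUCTION

A player faces the same zero-sum game many times without knowing its matrix. Her opponent knows the matrix and sees each of her mixed strategies before answering. After every round she learns the opponent's column and the payoff of one row. She wants her total payoff to stay close to what the value of the game would have given her.

Two things stand in her way: payoffs may be noisy, and most entries have not yet been seen. We ask how much each obstacle costs, and in particular how much regret remains when there is no noise.

The fast rates in the literature do not answer this question. The IC-RF algorithm (Anonymous, 2026) has regret $O(\log T\log\log T)$ at fixed confidence on square games with a unique, fully mixed equilibrium. Zhang (2026) obtains $O(\log^2T)$ on every game. Both bounds carry constants that depend on the matrix. The IC-RF paper also proves a worst-case lower bound of order $\min\{T,\sqrt{dT}\}$ for $d\times d$ games. That proof hides a noisy bandit in one column, so it does not apply to deterministic feedback, the condition in half of that paper's main experiments.

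With exact payoffs, two classical bounds are available. Adversarial bandit algorithms give $O(\sqrt{dT})$, and treating unseen entries optimistically gives $d^2$. One might expect the smaller of the two to be optimal. It is not: at $T=d^3$ both are of order $d^2$, whereas the minimax regret is of order $d^{3/2}\sqrt{\log d}$. Table 1 gives the full answer.

Table 1: Minimax expected Nash-value regret in $d\times d$ games with exact payoffs, up to universal factors. The rates are the same over all games and over games with a unique, fully mixed equilibrium.

| Horizon | $T\le d$ | $d\le T\le d^2$ | $d^2\le T\le d^2e^d$ | $T\ge d^2e^d$ |
|---|---|---|---|---|
| Regret | $T$ | $\sqrt{dT}$ | $d^{3/2}\sqrt{\log(1+T/d^2)}$ | $d^2$ |

The factor $\sqrt{\log T}$ marks a limit of the learn-or-earn principle behind IC-RF. Withholding columns raises the value of the visible game, and a learner who collects this surplus can use it to pay for later exploration. Our opponent offers a surplus in every phase, but releases new columns before the learner has found the strategy that earns it. Each additional phase roughly halves the advantage that makes searching worthwhile, so the opponent can repeat this logarithmically many times.

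The paper has three main results.

1. *A lower bound that needs no noise.* For $n\ge m\ge2$ and exact payoffs, every learner has worst-case expected regret at least a constant times the rate in the abstract. When $n=m$, the hard games belong to the class covered by IC-RF.
2. *An algorithm with no instance parameters.* For all $n\times m$ games, horizons $T\ge nm$, and noise variance at most $\sigma^2$, we obtain expected regret $O(\sigma\sqrt{nT}+n\sqrt{mL}+nL)$, where $L=\log(1+T/(nm))$. About the noise, the learner needs to know only whether $\sigma^2L\le1$.
3. *The minimax rate.* For $n\ge m\ge2$, we identify the minimax regret up to universal factors, except when both $L>m$ and $0<\sigma<L\sqrt{n/T}$.

## 2 RELATED WORK

**Worst-case guarantees against adaptive opponents.** Auer et al. (2002) apply adversarial bandit algorithms to unknown games. The optimal adversarial rate $O(\sqrt{nT})$ is due to Audibert & Bubeck (2009). Matrix–UCB uses the observed columns and has regret $\widetilde O(\sqrt{nmT})$ (O'Donoghue et al., 2021). Assigning the largest payoff to unseen entries is the principle of R-max (Brafman & Tennenholtz, 2002), and it yields the bound $nm$ for exact payoffs. We know of no earlier bound for exact payoffs that improves on $\min\{\sqrt{nT},nm\}$ when $T\ge n$.

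**Instance-dependent Nash-value regret.** Maiti et al. (2026) prove polylogarithmic bounds under full-matrix feedback and for $2\times2$ bandit games. They introduce the use of surplus to offset estimation error. Anonymous (2026) and Zhang (2026) extend the bandit result to higher dimensions. Ito et al. (2026) obtain logarithmic regret against the pure maximin value. These results fix the matrix and let $T$ grow. Ours are uniform over matrices, so neither kind implies the other.

**Adaptive online learning.** Our algorithm combines known tools:

- using the previous payoff vector as a hint (Chiang et al., 2012; Rakhlin & Sridharan, 2013);
- charging a second-order correction to the comparator (Steinhardt & Liang, 2014);
- the log-determinant potential (Hazan et al., 2007);
- log-barrier regularization with variance-reduced estimates (Wei & Luo, 2018), and its combination with other regularizers (Bubeck et al., 2018);
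- self-tuned learning rates (de Rooij et al., 2014).

Our contribution on this side is to pay for the correction with the slack of a maximin strategy, and to treat first visits and noise separately so that no logarithm is lost.

## 3 SETTING

**Interaction and feedback.** The matrix $A\in[0,1]^{n\times m}$ is fixed, with $n,m\ge2$. In round $t$, the learner announces a distribution $p_t\in\Delta_n$ over rows. The opponent knows $A$, the history and $p_t$, and selects a column $j_t$, possibly at random. A row $i_t\sim p_t$ is drawn, and the learner observes $(i_t,j_t,Y_t)$ with $Y_t\in[0,1]$. Conditionally on everything that precedes $Y_t$,
$$\mathbb E[Y_t\mid\cdot\,]=A_{i_tj_t},\qquad \operatorname{Var}(Y_t\mid\cdot\,)\le\sigma^2. \tag{1}$$
Here $0\le\sigma\le1/2$. The case $\sigma=1/2$ is the model of the IC-RF paper, and $\sigma=0$ means *exact payoffs*. In a win–lose game, where $A\in\{0,1\}^{n\times m}$, payoffs are necessarily exact.

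**Performance measure.** With $v(A)=\max_{p\in\Delta_n}\min_jp^\top A_{:j}$, the signed Nash-value regret is
$$R_T=\sum_{t=1}^T\big(v(A)-p_t^\top A_{:j_t}\big).$$
The minimax regret $\mathfrak R(n,m,T,\sigma)$ is the infimum over learners of the supremum of $\mathbb ER_T$ over matrices, opponents and noise obeying (1). Learners may randomize and may know $n,m,T,\sigma$. Throughout,
$$L=\log\Big(1+\frac T{nm}\Big),\qquad \Phi=\min\Big\{T,\ \sigma\sqrt{nT}+n\sqrt{m\min\{L,m\}}\Big\}.$$
The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants.

**Instance class.** As in the IC-RF paper, a square game is *regular fully mixed* if it has exactly one equilibrium and both equilibrium strategies have full support. Our upper bounds do not assume this property. Our lower bounds for square games hold within this class.

## 4 METHOD

We first describe the hard games and then the algorithm.

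### 4.1 A ladder of searches

A small example shows the mechanism. Take one idle row that always pays $0$, and $m$ secret *key* rows $h_1,\dots,h_m$ among many others. Key $h_\ell$ pays $+1$ in column $\ell$ and $0$ in later columns. All remaining entries are $-1$. Putting weight $2^{-\ell}$ on $h_\ell$ and the rest on the idle row earns $2^{-m}$ in every column.

The opponent repeats column $\ell$ until $h_\ell$ is drawn and then moves on. If $T$ is much larger than $2^mnm$, the learner cannot afford to idle. She must find each key, at a cost of order $n$, and each key stops paying as soon as it is found.

Shorter horizons allow only $K\approx L$ phases. We must then use $q\approx m/K$ columns per phase to raise its cost from $n$ to $n\sqrt q$. We give keys an average advantage of only $q^{-1/2}$ over these columns, hidden among random signs. This creates two difficulties. First, the value depends on the worst column, so the signs must be cancelled; *hedge rows* do this. Second, hedging is cheap only for an average of many keys, and the learner must not profit from finding just one of them; *guard columns* prevent this.

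### 4.2 The hard game and its opponent

Let $q\ge2^{20}$ be a power of four, and let $b\ge2^{10}$ and $K\ge1$ be integers with
$$qb+6qK\le n,\qquad 3qK\le m\le n. \tag{2}$$
Put $\gamma=q^{-1/2}$ and $M=2^{-34}bq^2$. Let $\mathcal H\subset\{\pm1\}^q$ consist of the $q-1$ nonconstant rows of the Sylvester–Hadamard matrix and their negatives. We build a matrix $B$ with entries in $[-2,2]$ and set $A=\frac12+\frac14B$ entrywise.

**Keys and signs.** There are $q$ blocks of $b+K$ candidate rows. Independently in each block, choose $K$ distinct keys uniformly at random, one for each phase. A candidate is *live* in phase $\ell$ unless it is a key of an earlier phase.

For each phase $\ell$ and each row $i$ live in it, independently draw $Z_i^\ell\in\{\pm1\}^q$ uniformly subject to its coordinate sum. The sum is $\sqrt q$ if $i$ is a key of phase $\ell$, and $0$ otherwise.

**Columns and remaining rows.** Phase $\ell$ has $q$ *search columns* $(\ell,j)$, $j\in[q]$, and $2q-2$ *guard columns* $(\ell,u)$, $u\in\mathcal H$. There is one hedge row for each pair $(\ell,u')$ with $u'\in\mathcal H$, and one *drain row* for each of the $K(3q-2)$ phase columns. The remaining rows are idle; by (2) there is at least one. With $c_\ell=\gamma/(2(2^{K-\ell+1}-1))\le\gamma/2$, the entries are as follows.

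| Row | Search column $(\ell,j)$ | Guard column $(\ell,u)$ |
|---|---|---|
| Row $i$ of block $\kappa$, live in phase $\ell$ | $Z^\ell_{ij}-\gamma/2$ | $u_\kappa+c_\ell$ |
| Hedge row $(\ell,u')$ | $u'_j$ | $0$ |
| Drain row of this column | $-1$ | $-1$ |
| Any other row | $0$ | $0$ |

Lemma 3 extends these columns to a regular fully mixed $n\times n$ game. If $m<n$, we keep any $m$ columns that include all phase columns.

**The opponent.** In phase $\ell$, let $\mu_{t,\kappa}$ be the mass that $p_t$ places on the live rows of block $\kappa$, and let $r_t=\sum_\kappa\mu_{t,\kappa}$.

- If $\|\mu_t-r_t\mathbf 1/q\|_2>\gamma r_t$, the opponent plays a guard column $(\ell,u)$ minimizing $\langle u,\mu_t\rangle$.
- Otherwise it plays a uniformly random search column of phase $\ell$. We call this a *search round*.

The phase ends after the round in which its accumulated $r_t$ reaches $M$. After phase $K$, the opponent samples from a minimax strategy of the whole game.

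### 4.3 Complete algorithm

The algorithm uses each observed column to predict the payoffs of all rows. A quadratic penalty controls the changes between successive predictions. A maximin strategy pays this penalty when its payoff fluctuates. Its true payoff never falls below the value, so such fluctuations come with a surplus that covers the penalty. Prediction errors are covered by a bonus.

Assume $T\ge nm$. Divide the appearances of each column into consecutive *runs* of $\lceil T/m\rceil$ appearances, the last possibly shorter. There are at most $2m$ runs in total. Once $j_t$ is known, let $N_{t,i}$ count the earlier draws of row $i$ in the current run of $j_t$. Let $a_{t,i}$ be the mean of their payoffs, with $a_{t,i}=0$ if $N_{t,i}=0$.

Let $\phi(z)=(1+z)\log(1+z)-z\log z$, and define
$$\Omega_\alpha(x)=n\,\phi\Big(\frac1{n\alpha}\Big)-\sum_i\phi\Big(\frac{x_i}\alpha\Big),\qquad \Psi_t(x)=16\sum_i\log\frac1{nx_i}+\sqrt{\frac mL}\,\Omega_{m/T}(x)+\Lambda_t\,\Omega_{1/n}(x).$$
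The function $\Omega_\alpha$ behaves like negative entropy below the scale $\alpha$ and like a log-barrier above it. The term $\Omega_{m/T}$ handles first visits, and $\Omega_{1/n}$ handles noise.

**Algorithm 1** Slack-Financed FTRL

**Require:** horizon $T\ge nm$ and parameter $\beta\in(0,1/4]$.

Set $a_0=0$, $Q_0=\beta nmI$, $\Lambda_1=1$ and $k_0=\lceil\sqrt{T/(nm)}\,\rceil$. For $t=1,\dots,T$:

1. Announce $p_t=\arg\max_{x\in\Delta_n}\big\{\langle x,a_{t-1}+\sum_{s<t}g_s\rangle-\Psi_t(x)-\frac12x^\top Q_{t-1}x\big\}$.
2. Observe $(i_t,j_t,Y_t)$, and form $N_t$ and $a_t$ from the earlier rounds.
3. Set $\xi_t=Y_t-a_{t,i_t}$ and $\zeta_t=\xi_t+4\beta\xi_t^2\,\mathbf 1\{N_{t,i_t}<k_0\}$.
4. Set $g_t=a_t+(\zeta_t/p_{t,i_t})e_{i_t}$, $w_t=a_t-a_{t-1}$ and $Q_t=Q_{t-1}+\beta w_tw_t^\top$.
5. Set $\omega_t=\mathbf 1\{N_{t,i_t}\ge1\}\min\big\{\frac12,\frac{2\zeta_t^2}{\Lambda_t}\big(1+\frac1{np_{t,i_t}}\big)\big\}$ and $\Lambda_{t+1}=\Lambda_t+\omega_t/n$.

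Each round requires one concave maximization over the simplex.

### 4.4 Theoretical results and scope

**Theorem 1** (Lower bound). *Let $n\ge m\ge2$, $T\ge1$ and $\sigma\in[0,1/2]$. For every learner there are an $n\times m$ game, an opponent and noise satisfying (1) such that $\mathbb ER_T\ge c\,\Phi$. If $n=m$, the game can be chosen regular fully mixed.*

The proof is in Appendix A. The term $\sigma\sqrt{nT}$ is a rescaling of the lower bound in the IC-RF paper. The term $n\sqrt{m\min\{L,m\}}$ is new and uses exact payoffs only.

**Theorem 2** (Upper bound). *Let $n,m\ge2$ and $T\ge nm$. For every game, opponent and noise satisfying (1), Algorithm 1 has*
$$\mathbb ER_T\le C\Big(\sigma\sqrt{nT}+n\sqrt{mL}+\frac{nL}\beta+\beta nm+\beta\sigma^2\sqrt{nmT}\Big). \tag{3}$$
*Choose $\beta=\frac14\min\{1,\sqrt{L/m}\}$ if $\sigma^2L\le1$, and $\beta=1/(4\sqrt m)$ otherwise. Then*
$$\mathbb ER_T\le C\big(\sigma\sqrt{nT}+n\sqrt{mL}+nL\big). \tag{4}$$

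The proof is in Appendix B. No deletion gap, equilibrium probability or condition number appears in the bound.

**Theorem 3** (Minimax rate). *Let $n\ge m\ge2$, $T\ge1$ and $\sigma\in[0,1/2]$. Suppose that $\sigma=0$, or $L\le m$, or $\sigma\ge L\sqrt{n/T}$. Then*
$$c\,\Phi\le\mathfrak R(n,m,T,\sigma)\le C\,\Phi.$$
*For $n=m$, the same holds when the supremum is restricted to regular fully mixed games.*

The proof is in Appendix C. We note three consequences for $d\times d$ games.

- For $T\le d^2$, exact payoffs and observed columns improve on adversarial bandit algorithms by at most a constant factor in the worst case.
- With exact payoffs, the best guarantee valid at all horizons is of order $d^2$. Forcing that much regret requires a horizon exponential in $d$.
- For $T\ge d^2$ and $L\le d$, noise changes the order of the minimax regret only when $\sigma$ exceeds the scale $d\sqrt{L/T}$.

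## 5 CONCLUSION

With exact payoffs and at least as many rows as columns, the minimax Nash-value regret is of order $\min\{T,n\sqrt{mL},nm\}$. This settles how far the IC-RF guarantee can be improved uniformly over its instance class under deterministic feedback. In expectation, the instance parameters can be removed and the horizon dependence reduced to $\sqrt{\log T}$. The factor $d^{3/2}$ and this square root are both necessary until the regret saturates at order $d^2$.

**Limitations.** We do not prove a matching lower bound for games with many more columns than rows. The case $L>m$ with $0<\sigma<L\sqrt{n/T}$ is also open; there the regret lies between the orders $\Phi$ and $nL$. Our bounds hold in expectation and assume a known horizon. The hard games depend on $T$, so they are compatible with instance-dependent guarantees. We did not optimize the constants, and we report no experiments.

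# APPENDIX

## A PROOF OF THEOREM 1

### A.1 Two elementary facts

**Lemma 1** (Hadamard vectors). *Let $f\in\mathbb R^q$ have coordinate sum zero. Then:*

*(a) $\min_{u\in\mathcal H}\langle u,f\rangle\le-\|f\|_2$;*

*(b) $f$ is a nonnegative combination of vectors in $\mathcal H$ with total weight at most $\|f\|_2$.*

*Proof.* The nonconstant Hadamard rows $H_2,\dots,H_q$ form an orthogonal basis of $\mathbf 1^\perp$. Hence $f=q^{-1}\sum_r\langle H_r,f\rangle H_r$ and $\sum_r\langle H_r,f\rangle^2=q\|f\|_2^2$. The second identity gives (a), because $\mathcal H=-\mathcal H$. By Cauchy–Schwarz it also gives $q^{-1}\sum_r|\langle H_r,f\rangle|\le\|f\|_2$, which proves (b). □

**Lemma 2** (Completion). *Let $1\le k<n$ and $B_1,\dots,B_k\in[-2,2]^n$. Suppose that $x\in\Delta_n$ has full support, that $x^\top B_j=v\in(-2,2)$ for all $j$, and that the vectors $B_j-v\mathbf 1$ are linearly independent. Then $B_1,\dots,B_k$ are columns of a regular fully mixed game in $[-2,2]^{n\times n}$ with value $v$.*

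*Proof.* The vectors $D_j=B_j-v\mathbf 1$ lie in $x^\perp$. Extend them by short vectors to a basis $D_1,\dots,D_{n-1}$ of $x^\perp$. Put $D_n=-\eta\sum_{j<n}D_j$ with $\eta>0$ small. Then $B=D+v\mathbf 1\mathbf 1^\top$ has entries in $[-2,2]$.

The matrix $D$ has rank $n-1$. Its left kernel is spanned by $x$, and its right kernel by the distribution $y\propto(\eta,\dots,\eta,1)$. So $(x,y)$ is a fully mixed equilibrium of $B$ with value $v$.

Any optimal $x'$ satisfies $x'^\top D\ge0$ and $x'^\top Dy=0$. Since $y$ is positive, $x'^\top D=0$, and so $x'=x$. The same argument applies to $y$. □

Deleting columns cannot lower the value. We use this whenever we pass from an $n\times n$ game to $m$ of its columns.

### A.2 The value of the hard game

**Lemma 3** (Value). *There is a positive function $S$ of the keys and signs, with $\mathbb ES\le3$, such that the phase columns always extend to a regular fully mixed game in $[-2,2]^{n\times n}$ of value at least $\gamma2^{-K}/(4S)$.*

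*Proof.* Give weight $2^{-\ell}/q$ to each of the $q$ keys of phase $\ell$, and put $v_0=\gamma2^{-K-1}$. The keys live in phase $\ell$ are those of phases $\ell,\dots,K$. Their total weight is
$$2^{1-\ell}-2^{-K}=2^{-K}(2^{K-\ell+1}-1),$$
and it is spread equally over the blocks. Every $u\in\mathcal H$ sums to zero. By the choice of $c_\ell$, every guard column therefore has weighted payoff $v_0$.

The vector of weighted payoffs on the search columns of phase $\ell$ is
$$\Big(2^{-\ell}\gamma-\frac\gamma2\big(2^{1-\ell}-2^{-K}\big)\Big)\mathbf 1+f^\ell=v_0\mathbf 1+f^\ell,$$
where
$$f^\ell=\sum_{k=\ell}^K\frac{2^{-k}}q\sum_{i\text{ key of phase }k}\big(Z_i^\ell-\gamma\,\mathbf 1\{k=\ell\}\,\mathbf 1\big).$$
Each vector in the inner sum has coordinate sum zero and squared norm at most $q$. Given the keys, these vectors are independent with mean zero. Hence $\mathbb E\|f^\ell\|_2^2\le\sum_{k\ge\ell}4^{-k}$, and $\mathbb E\|f^\ell\|_2\le2^{1-\ell}$.

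By Lemma 1(b), we can cancel $f^\ell$ with total weight at most $\|f^\ell\|_2$ on the hedge rows of phase $\ell$. These rows vanish on all other phase columns. Every phase column now pays exactly $v_0$. Let $S$ be the total weight used. Then $\frac12\le S\le1+\sum_\ell\|f^\ell\|_2$, so $\mathbb ES\le3$.

To obtain full support, add weight $\eta>0$ to every row other than the drains. Each payoff moves by at most $2n\eta$. Give each drain row the weight in $[n\eta,5n\eta]$ that lowers the payoff of its column to $v_0-3n\eta$. Normalizing yields a fully supported $x$ with a common payoff $v$ on the phase columns. As $\eta\to0$ we have $v\to v_0/S\le\gamma/2$. Fix $\eta$ so that $v_0/(2S)\le v<1$.

Finally, suppose that $\sum_j\lambda_j(B_j-v\mathbf 1)=0$, summing over the phase columns. An idle row gives $\sum_j\lambda_j=0$. The drain row of column $j$ then gives $\lambda_j=0$. So Lemma 2 applies. □

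### A.3 One phase

**Lemma 4** (Keys receive little mass). *For every learner and every phase $\ell$, the expected total mass placed on the keys of phase $\ell$ during its search rounds is at most $M/4$.*

*Proof.* Set
$$\varepsilon=2^{-10},\qquad k=\varepsilon^2q,\qquad\theta=\varepsilon bk.$$
Then $k$ is a positive integer, $\theta\ge1$, and $M=q\theta/16\ge1$.

Condition on the learner's internal randomness, on the keys and signs of earlier phases, and on the history up to the start of phase $\ell$. The live rows and the guard columns of phase $\ell$ are now fixed. The keys of phase $\ell$ are independent and uniform among the live rows of their blocks. Later keys have no effect on this phase.

Call a search round *early for block $\kappa$* if the sum of $\mu_{s,\kappa}$ over the preceding search rounds of the phase is less than $\theta$. Otherwise call it *late* for that block.

*Late rounds.* In a search round, $\|\mu_t\|_2^2\le r_t^2/q+\gamma^2r_t^2=2r_t^2/q$. Let $V$ be the sum of $\mu_t$ over the search rounds of the phase. The $r_t$ sum to at most $M+1\le2M$, so $\|V\|_2^2\le8M^2/q$. The total mass that blocks receive in their late rounds is therefore at most
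$$\sum_\kappa(V_\kappa-\theta)_+\le\sum_\kappa\frac{V_\kappa^2}{4\theta}\le\frac{2M^2}{q\theta}=\frac M8. \tag{5}$$

*Tapes.* In a search round, the row and the column are conditionally independent. We may thus give every row a tape of independent uniform search columns, each listed with its payoff. Whenever the row is drawn in a search round, the next cell of its tape supplies the observation. Given the keys, the tapes are independent.

We compare the first $k$ cells of a live row's tape when the row is a key and when it is not. The column indices have the same law in both cases. Given the indices, the signs at distinct indices form a sample without replacement of size at most $k$.

After $s<k$ signs, the two conditional probabilities of $+1$ lie in $[1/3,2/3]$ and differ by $\sqrt q/(2(q-s))$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, each sign contributes at most $2/q$ to the relative entropy. By Pinsker's inequality, the two laws of the first $k$ cells are within total variation $\sqrt{k/q}=\varepsilon$.

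*Early rounds.* Fix a block with live set $I$, so $|I|\ge b$. Let $\mathbb P_h$ be the law of the phase when its key in this block is $h\in I$. Let $\mathbb P_0$ be the auxiliary law in which all rows of $I$ receive signs with sum zero, and the other blocks are unchanged.

Let $W_h$ be the mass placed on row $h$ in the early rounds of this block. On every path, $\sum_{h\in I}W_h\le\theta+1\le2\theta$. Under $\mathbb P_0$, the expected number of draws of $h$ in early rounds equals $\mathbb E_0W_h$.

Couple $\mathbb P_0$ and $\mathbb P_h$ so that they share all randomness except the tape of $h$, and the first $k$ cells of that tape agree with probability at least $1-\varepsilon$. The two values of $W_h$ coincide unless those cells differ or the $\mathbb P_0$ play draws $h$ more than $k$ times in early rounds. Markov's inequality gives
$$\mathbb E_hW_h\le\mathbb E_0W_h+2\theta\Big(\varepsilon+\frac{\mathbb E_0W_h}k\Big).$$
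Averaging over $h\in I$, the key's expected early mass is at most
$$\frac{2\theta}b+2\theta\varepsilon+\frac{4\theta^2}{bk}\le8\varepsilon\theta.$$
The sum over the $q$ blocks is at most $8\varepsilon q\theta=M/8$. Adding (5) proves the lemma. □

### A.4 All phases

**Proposition 1.** *In the setting of Section 4.2, suppose that $T\ge2^KKbq^2$. With exact payoffs, every learner has expected regret at least $2^{-39}Kbq^{3/2}$, averaged over the random game $A$.*

*Proof.* We work with $B$, whose regret is four times that of $A$.

In a guard round, Lemma 1(a) gives $\langle u,\mu_t\rangle\le-\gamma r_t$. Since $c_\ell\le\gamma/2$, we have $p_t^\top B_{:j_t}\le-\gamma r_t/2$.

In a search round, hedge rows have mean payoff zero and drain rows have nonpositive payoff. Given the game and $p_t$, the expected payoff is therefore at most $\gamma\nu_t-\gamma r_t/2$, where $\nu_t$ is the mass on the current keys.

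After phase $K$, each round has nonnegative expected regret.

Let $E$ be the event that all $K$ phases end by time $T$. On $E$, the $r_t$ sum to at least $KM$. Off $E$, all $T$ rounds belong to phases. Since $v(B)>0$, Lemma 4 gives
$$4\,\mathbb ER_T\ge T\,\mathbb E\big[v(B)\mathbf 1_{E^c}\big]+K\gamma M\Big(\frac{\mathbb P(E)}2-\frac14\Big). \tag{6}$$

If $\mathbb P(E)\ge3/4$, the right side is at least $K\gamma M/8$.

Otherwise $\mathbb P(E^c\cap\{S\le24\})\ge1/8$, because $\mathbb P(S>24)\le1/8$. By Lemma 3, the first term of (6) is at least $\gamma2^{-K}T/768$. This exceeds $K\gamma M$, since $T\ge2^{K+34}KM$. The right side of (6) is then at least $3K\gamma M/4$.

In both cases $\mathbb ER_T\ge K\gamma M/32=2^{-39}Kbq^{3/2}$. □

### A.5 Choice of parameters

Put $m'=\min\{m,T/n\}$ and $\Phi_0=\min\{T,n\sqrt{m\min\{L,m\}}\}$. We first prove the bound $c\,\Phi_0$ with exact payoffs, which satisfy (1) for every $\sigma$.

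**The main case $m'\ge2^{31}$.** Let
$$K=\max\Big\{1,\ \min\Big\{\Big\lfloor\log_2\frac T{nm}\Big\rfloor,\lfloor2^{-31}m\rfloor\Big\}\Big\}.$$
Let $q$ be the largest power of four not exceeding $m'/(2^{11}K)$, and let $b=\lfloor n/(2q)\rfloor$.

If $K\ge2$, then $m'=m$ and $K\le2^{-31}m$. So $q\ge2^{20}$ in all cases. From $qK\le2^{-11}m\le2^{-11}n$ we obtain $b\ge2^{10}$ and (2). Moreover,
$$2^KKbq^2\le2^{K-12}nm'\le T.$$
The last step uses $nm'\le T$ if $K=1$, and $2^K\le T/(nm)$ otherwise.

By Proposition 1, some game in the family forces regret at least $cKn\sqrt q\ge c'n\sqrt{Km'}$. If $T\le nm$, then $n\sqrt{Km'}=\sqrt{nT}\ge n\sqrt{mL}$. If $T>nm$, then $m'=m$ and $K\ge c\min\{L,m\}$. Either way, the regret is at least a constant times $\Phi_0$.

**The case $m'<2^{31}$.** Here $\Phi_0\le\min\{T,nm\}\le2^{31}\min\{T,n\}$. For $h\in[n]$, apply Lemma 2 to the single column $e_h$ and a fully supported $x$ with $x_h=3/4$. This gives a game $B^h$ of value $3/4$ whose first column is $e_h$. Keep its first $m$ columns, and take $A=\frac12+\frac14B^h$ with $h$ uniform.

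The opponent plays the first column for $T_0=\min\{T,\lfloor n/2\rfloor\}$ rounds, and a minimax strategy afterwards. Until $h$ is drawn, the observations do not depend on $h$. Hence $\mathbb P(i_t=h)\le t/n\le1/2$ for $t\le T_0$. The expected regret is at least $T_0/16\ge c\min\{T,n\}$.

**The noise term.** If $T<n$, the preceding case already gives $cT\ge c\,\Phi$. For $T\ge n$ we use the standard bandit argument of Auer et al. (2002), as in Theorem 2 of the IC-RF paper.

Let $\sigma>0$, $\Delta=\frac1{16}\sqrt{n/T}$ and $A=\frac12+2\sigma\Delta B^h$. The opponent always plays the first column, and payoffs take the values $\frac12\pm\sigma$. If $T_h$ counts the draws of row $h$, the expected regret is at least $2\sigma\Delta(\frac34T-\mathbb E_hT_h)$.

Let $\mathbb P_0$ give every row mean $\frac12$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le4\Delta^2\mathbb E_0T_h$. Pinsker's and Jensen's inequalities give
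$$\frac1n\sum_h\mathbb E_hT_h\le\frac Tn+\sqrt2\,\Delta T\sqrt{T/n}\le\frac58T.$$
So some $h$ forces regret at least $\sigma\sqrt{nT}/64$.

Since $\Phi\le\Phi_0+\sigma\sqrt{nT}$, the larger of the two lower bounds is at least $c\,\Phi$. When $n=m$, all the games used are regular fully mixed. This proves Theorem 1. □

## B PROOF OF THEOREM 2

Throughout, $T\ge nm$, so $L\ge\log2$. Also $|\zeta_t|\le2|\xi_t|\le2$. Write $\mathrm{err}_{t,i}=A_{ij_t}-a_{t,i}$, and let $\mathbb E_t$ denote expectation given the past and $j_t$. The vectors $p_t$, $a_t$ and $N_t$ are fixed under $\mathbb E_t$. By (1),
$$\mathrm{err}_{t,i}^2\le\mathbb E_t[\xi_t^2\mid i_t=i]\le\mathrm{err}_{t,i}^2+\sigma^2. \tag{7}$$

### B.1 Estimation errors

**Lemma 5.** *For every row $i$ and every integer $k\ge1$:*

*(a) $\mathbb E\sum_t\mathrm{err}_{t,i}^2\,\mathbf 1\{N_{t,i}\ge k\}\le64\sigma^2T/k$;*

*(b) $\mathbb E\sum_t\xi_t^2\,\mathbf 1\{1\le N_{t,i_t}<k\}\le2\sigma^2\min\{T,2nmk\}$.*

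*Proof.* (a) Number the runs in order of creation and fix one. Let $X_r$ be the sum of the first $r$ noise terms $Y_t-A_{i_tj_t}$ of row $i$ in this run, with missing terms set to zero. Whether a round contributes is decided before its payoff is drawn. Doob's inequality therefore gives $\mathbb E\max_{s\le r}X_s^2\le4\sigma^2r$. Splitting into dyadic ranges,
$$\mathbb E\sup_{r\ge k}\frac{X_r^2}{r^2}\le\sum_{l\ge0}\frac{4\sigma^2\,2^{l+1}k}{(2^lk)^2}=\frac{16\sigma^2}k.$$
There are at most $2m$ runs, each with at most $2T/m$ rounds. This proves (a).

(b) For numbers $y_1,\dots,y_s$ with running means $\bar y_r$, and any real $z$,
$$\sum_{r=1}^{s-1}\frac r{r+1}(y_{r+1}-\bar y_r)^2=\sum_{r=1}^s(y_r-\bar y_s)^2\le\sum_{r=1}^s(y_r-z)^2.$$
Apply this to the first $k$ payoffs of each row in each run, or to all of them if there are fewer, with $z$ the true entry. The sum in (b) is then at most $2\sum_t(Y_t-A_{i_tj_t})^2\mathbf 1\{N_{t,i_t}<k\}$. At most $\min\{T,2nmk\}$ of these indicators equal one, and each is determined before its payoff. □

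### B.2 A pathwise inequality

The function $\phi$ is concave, with $0\le\phi(z)\le1+\log(1+z)$. On the simplex, all three terms of $\Psi_t$ are therefore nonnegative, and
$$\Omega_{m/T}\le n(1+L),\qquad\Omega_{1/n}\le2n. \tag{8}$$
Up to a constant, $\Psi_t(x)=\sum_i\psi_t(x_i)$, where
$$\psi_t''(z)=\frac{16}{z^2}+\frac{\sqrt{m/L}}{z(z+m/T)}+\frac{\Lambda_t}{z(z+1/n)}. \tag{9}$$
Define the first-visit cost
$$\omega_t'=8\sqrt{\frac Lm}\Big(1+\frac m{Tp_{t,i_t}}\Big)\mathbf 1\{N_{t,i_t}=0\}.$$

**Lemma 6.** *On every path, for every fully supported $x\in\Delta_n$,*
$$\sum_t\langle x-p_t,g_t\rangle\le\Psi_{T+1}(x)+\tfrac12x^\top Q_Tx+\frac{nL}\beta+\sum_t(\omega_t+\omega_t').$$

*Proof.* Let $F_t(x)=\langle x,\sum_{s\le t}g_s\rangle-\Psi_{t+1}(x)-\frac12x^\top Q_tx$. Then $F_0\le0$, and $p_t$ maximizes $F_{t-1}+\langle\cdot,a_{t-1}\rangle$. Write $p=p_{t,i_t}$. Since $\Psi_{t+1}\ge\Psi_t$,
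$$F_t(x)\le F_{t-1}(x)+\langle x,a_{t-1}\rangle+\langle x,w_t\rangle-\tfrac\beta2\langle x,w_t\rangle^2+\zeta_tx_{i_t}/p.$$

Put $h=x-p_t$ and $D(y)=\psi_t(p+y)-\psi_t(p)-\psi_t'(p)y$. We use the optimality of $p_t$ and discard the Bregman terms of the coordinates other than $i_t$. This gives
$$F_t(x)\le F_{t-1}(p_t)+\langle p_t,g_t\rangle+\Big[(1-\beta\langle p_t,w_t\rangle)\langle h,w_t\rangle-\tfrac12h^\top Q_th\Big]+\chi(h_{i_t}),$$
where $\chi(y)=\zeta_ty/p-D(y)$. The bracket is at most $\frac12(1+\beta)^2w_t^\top Q_t^{-1}w_t\le w_t^\top Q_t^{-1}w_t$.

By (9), $\psi_t''\ge\psi_t''(p)/4$ on $(0,2p]$. Hence $\chi(y)\le\zeta_ty/p-\psi_t''(p)y^2/8$ for $-p<y\le p$. In particular, $\chi(p)\le2-16/8=0$. As $\chi$ is concave and $\chi(0)=0$, it is nonpositive beyond $p$. Therefore
$$\sup\chi\le\frac{2\zeta_t^2}{p^2\psi_t''(p)}\le\omega_t+\omega_t'.$$
The last step uses the middle term of (9) if $N_{t,i_t}=0$, and the other two terms otherwise.

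Telescoping now gives
$$F_T(x)\le\sum_t\big(\langle p_t,g_t\rangle+w_t^\top Q_t^{-1}w_t+\omega_t+\omega_t'\big).$$
Finally,
$$\beta w_t^\top Q_t^{-1}w_t=1-\frac{\det Q_{t-1}}{\det Q_t}\le\log\frac{\det Q_t}{\det Q_{t-1}}.$$
Since $\|w_t\|_2^2\le n$, the arithmetic–geometric mean inequality gives $\det Q_T/\det Q_0\le(1+T/(nm))^n$. Thus $\sum_tw_t^\top Q_t^{-1}w_t\le nL/\beta$. □

### B.3 Paying the penalty with slack

Let $x^\star$ be a maximin strategy, and put
$$\bar x=(1-n/T)x^\star+\mathbf 1/T,\qquad\bar v=\min_j\bar x^\top A_{:j},\qquad s_t=\bar x^\top A_{:j_t}-\bar v\in[0,1].$$
Since $\bar v\ge v(A)-n/T$,
$$R_T\le n+\sum_t\langle\bar x-p_t,A_{:j_t}\rangle-\sum_ts_t. \tag{10}$$

**The penalty.** Let $z_t=\langle\bar x,a_t\rangle-\bar v$, so that $\langle\bar x,w_t\rangle=z_t-z_{t-1}$ and $z_0^2\le1$. For $t\ge1$ we have $z_t=s_t-\langle\bar x,\mathrm{err}_t\rangle$, and hence $z_t^2\le2s_t+2\sum_i\bar x_i\,\mathrm{err}_{t,i}^2$. It follows that
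$$\tfrac12\bar x^\top Q_T\bar x\le\tfrac12\beta nm+\beta+4\beta\sum_ts_t+4\beta\sum_{t,i}\bar x_i\,\mathrm{err}_{t,i}^2. \tag{11}$$

**The bonus.** Without its bonus, $g_t$ is unbiased for $A_{:j_t}$. By (7),
$$\begin{aligned}\langle\bar x-p_t,A_{:j_t}\rangle\le{}&\mathbb E_t\langle\bar x-p_t,g_t\rangle-4\beta\sum_i\bar x_i\,\mathrm{err}_{t,i}^2\mathbf 1\{N_{t,i}<k_0\}\\&+4\beta\,\mathbb E_t\big[\xi_t^2\mathbf 1\{N_{t,i_t}<k_0\}\big].\end{aligned} \tag{12}$$

Combine (10)–(12) with Lemma 6. Since $4\beta\le1$, the slack in (10) cancels the slack in (11). The negative term in (12) cancels the errors in (11) that have $N_{t,i}<k_0$.

At most $2nm$ rounds have $N_{t,i_t}=0$. By Lemma 5, the remaining error terms have total expectation at most
$$4\beta\Big(\frac{64\sigma^2T}{k_0}+2nm+4\sigma^2nmk_0\Big)=O\big(\beta nm+\beta\sigma^2\sqrt{nmT}\big).$$
We conclude that
$$\mathbb ER_T\le O\Big(\frac{nL}\beta+\beta nm+\beta\sigma^2\sqrt{nmT}\Big)+\mathbb E\Big[\Psi_{T+1}(\bar x)+\sum_t(\omega_t+\omega_t')\Big]. \tag{13}$$

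### B.4 The remaining terms

By (8) and $\bar x_i\ge1/T$,
$$\Psi_{T+1}(\bar x)\le16n(L+\log m)+n(1+L)\sqrt{m/L}+2n\Lambda_{T+1}=O\big(nL+n\sqrt{mL}\big)+2n\Lambda_{T+1}.$$
Since $\mathbb E_t[1/p_{t,i_t}]=n$,
$$\mathbb E\sum_t\omega_t'\le8\sqrt{L/m}\,(2nm+nm)=24n\sqrt{mL}.$$

Also $\sum_t\omega_t\le n\Lambda_{T+1}$. Because $\omega_t/n\le1\le\Lambda_t$,
$$\Lambda_{T+1}^2\le1+\frac3n\sum_t\Lambda_t\omega_t\le1+\frac{24}n\sum_t\xi_t^2\Big(1+\frac1{np_{t,i_t}}\Big)\mathbf 1\{N_{t,i_t}\ge1\}.$$
Lemma 5(b), with $k=T$, bounds the expectation of the unweighted part of the last sum by $2\sigma^2T$. By (7) and Lemma 5(a) with $k=1$, the importance-weighted part has expectation at most $65\sigma^2T$. Jensen's inequality gives
$$n\,\mathbb E\Lambda_{T+1}\le n+41\sigma\sqrt{nT}.$$
Substituting these estimates into (13) proves (3).

Suppose that $\sigma^2L\le1$ and $\beta=\frac14\min\{1,\sqrt{L/m}\}$. The last three terms of (3) are then at most $4(nL+n\sqrt{mL})$, $n\sqrt{mL}$ and $\sigma\sqrt{nT}$, respectively.

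Suppose instead that $\sigma^2L>1$ and $\beta=1/(4\sqrt m)$. The same terms are then $O(nL\sqrt m+\sigma\sqrt{nT})$. Since $L^{3/2}\le C\sqrt{T/(nm)}$,
$$nL\sqrt m\le CL^{-1/2}\sqrt{nT}\le C\sigma\sqrt{nT}.$$
Both cases give (4). □

## C PROOF OF THEOREM 3

The lower bound is Theorem 1. Since $R_T\le T$ always, it remains to attain $O(\sigma\sqrt{nT}+n\sqrt{m\min\{L,m\}})$.

**The case $T<nm$.** Audibert & Bubeck (2009) give an $n$-armed bandit algorithm with the following guarantee. Against any adaptive sequence of rewards in $[0,1]$, its expected total reward is within $C\sqrt{nT}$ of the expected total reward of each fixed arm. Its distribution is a function of the history, so announcing it gives the opponent no further power. Averaging the guarantee over a maximin strategy gives $\mathbb ER_T\le C\sqrt{nT}$. In this range $T\log2/(nm)\le L\le m$, so the bound has the required order.

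**The case $T\ge nm$ and $L\le m$.** Use (4) together with $nL\le n\sqrt{mL}$.

**The case $L>m$ and $\sigma\ge L\sqrt{n/T}$.** Use (4) together with $n\sqrt{mL}\le nL\le\sigma\sqrt{nT}$.

**The case $L>m$ and $\sigma=0$.** We use the R-max rule. Let $U_t$ agree with $A$ on the entries observed before round $t$ and equal $1$ elsewhere. Let $p_t$ be a maximin strategy of $U_t$. Since $U_t\ge A$,
$$v(A)-p_t^\top A_{:j_t}\le p_t^\top(U_t-A)_{:j_t}.$$
The right side is at most the conditional probability that round $t$ reveals a new entry. There are $nm$ entries, so $\mathbb ER_T\le nm$. □
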